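# A Study on the Worst-Case Gap of Conic Relaxation of AC Optimal Power Flow in Radial Networks with Curtailable Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how far the second-order cone program (SOCP) relaxation can overestimate the optimal surplus of AC optimal power flow in a radial network. We assume that every injection can be curtailed to zero, that the cost is convex and nondecreasing in active injections and squared currents, and that squared voltages are limited to $1\pm\sigma$. If the rated voltage drops along each path from the substation add up to at most $\Delta$, the worst-case factor is exactly $\rho(\Delta)=\big(\sqrt{1+\sigma}\,(1+\Delta)-1\big)/\sigma$, provided this number is at least $1/(1-\sigma)$. The worst case is approached by networks that meet known sufficient conditions for conic strong duality. For rational $\sigma\le0.1$ and $\Delta\ge2.1$, no polynomial-time bound achieves a factor below $\rho(\Delta-2)$ unless P = NP.

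## I. Introduction

Decomposition, pricing and contingency analysis often replace AC optimal power flow (OPF) by the dual of its SOCP relaxation. Cao, Wang and Zeng [1] gave three closed-form conditions, C1–C3, under which this relaxation has strong duality in a radial network. Their result compares two convex programs. The natural strengthening would be that, under the same conditions, the conic dual certifies the optimum of the AC problem itself, exactly or within a factor.

Earlier work does not supply such a factor. The exactness theorems in [2]–[4] need further assumptions, such as load over-satisfaction or restrictions on the upper voltage limits. Inexact examples are given in [3], [5], and an a posteriori bound on the gap in [6]. AC feasibility on trees is NP-hard [7], but those instances have fixed loads and voltage magnitudes, whereas feasibility is trivial under C1–C3. The inapproximability results of [8] need discrete loads. The approximation scheme of [9] allows small constraint violations.

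This letter works under the assumptions in the abstract, stated as A1–A4 below. Curtailability is implied by each of C1–C3. We prove three results.

- The conic bound exceeds the AC surplus by a factor of at most $\max\{\rho(\Delta),1/(1-\sigma)\}$, even when the relaxation is inexact (Theorem 1).
- When $\rho(\Delta)>1$, this value is approached under C1 and C2. Imposing C1–C3 together lowers the worst case by at most $1/2$ (Theorem 2).
- For rational $\sigma\le0.1$ and $\Delta\ge2.1$, any factor below $\rho(\Delta-2)$ is NP-hard to achieve, even under C1 (Theorem 3).

Since $\rho(\Delta-2)/\rho(\Delta)\to1$, no polynomial-time relaxation improves on the SOCP in the worst case for large $\Delta$, even by a constant factor, unless P = NP. To our knowledge, neither the ratio nor this optimality was known.

## II. Conic AC Optimal Power Flow Model

We use the branch flow model [10] in the notation of [1]. The tree $(\mathcal N,\mathcal E)$ has buses $0,\dots,n$ and is rooted at the substation $0$, where $v_0=1$. Branch $(i,j)$ joins bus $i$ to its parent $j$, and $\Gamma_i$ is the path from $i$ to $0$.

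The branch has impedance $z_{ij}=r_{ij}+\mathbf i x_{ij}$ and squared current $\ell_{ij}$. It takes the power $S_{ij}=P_{ij}+\mathbf iQ_{ij}$ from $i$ and delivers $S'_{ij}=P'_{ij}+\mathbf iQ'_{ij}$ to $j$. Bus $i$ has injection $s_i=p_i+\mathbf iq_i$ and squared voltage $v_i=V_i^2$. Problem **OPF** minimizes a cost $f$ subject to

$$s_i=S_{ij}-\sum_{k\to i}S'_{ki}\quad(i\ne0),\qquad s_0=-\sum_{k\to0}S'_{k0},\tag{1}$$

$$S'_{ij}=S_{ij}-z_{ij}\ell_{ij},\qquad v_i-v_j=\operatorname{Re}\big(\bar z_{ij}(S_{ij}+S'_{ij})\big),\tag{2}$$

$$v_i\ell_{ij}=|S_{ij}|^2,\tag{3}$$

$$0\le\ell_{ij}\le\overline\ell_{ij},\qquad \underline v_i\le v_i\le\overline v_i,\qquad (p_i,q_i)\in[\underline p_i,\overline p_i]\times[\underline q_i,\overline q_i]\quad(i\neq0).\tag{4}$$

The relaxation **OPF-Cr** replaces (3) by $v_i\ell_{ij}\ge|S_{ij}|^2$. In both problems, (2) gives

$$v_j\ell_{ij}-|S'_{ij}|^2=v_i\ell_{ij}-|S_{ij}|^2.\tag{5}$$

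The *surplus* of a point is $-f$. Let $W$ and $W^{\rm Cr}$ be the maximum surplus in OPF and OPF-Cr. The *depth* of the network is $\max_i|\Gamma_i|$, and its *electrical length* is

$$\max_i\sum_{e\in\Gamma_i}|z_e|\sqrt{\overline\ell_e}.$$

We need only two facts about C1–C3 of [1]. Each implies that every injection box contains $0$. If $0$ is interior to every box, then C1 holds, and C2 (respectively C3) holds when $r/x$ is nonincreasing (respectively nondecreasing) away from the substation.

**Remark 1.** The feasible set of OPF-Cr is compact. A closed convex program with a nonempty bounded optimal set has the same value as its dual [11, Thm. 30.4]. Hence $W^{\rm Cr}$ is also the bound supplied by the conic dual, and what C1–C3 add is dual attainment. The gap studied here is the one between $W^{\rm Cr}$ and $W$.

## III. Worst-Case Ratio of the Conic Bound

We make the following assumptions.

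- **A1.** The cost $f(p_0,\dots,p_n,\ell)$ is finite, convex and nondecreasing in every argument, and $f(0)=0$.
- **A2.** For some $0<\sigma<1$, all buses have $\underline v_i=1-\sigma$ and $\overline v_i=1+\sigma$.
- **A3.** All $r_{ij}$ and $x_{ij}$ are positive.
- **A4.** Every injection box contains $0$.

A1 covers generation cost, consumer utility and losses. The zero flow is feasible, so $0\le W\le W^{\rm Cr}$. Put

$$U=\sqrt{1+\sigma},\qquad \rho(\Delta)=\frac{U\Delta+U-1}{\sigma}=1+\frac{U\,(\Delta-U+1)}{\sigma}.$$

### A. Upper Bound by Loss Removal

Fix a feasible point of OPF-Cr. We remove its fictitious losses and, as in [1], scale toward the zero flow. The first step uses the flow decomposition on a subdivided network described in [12, Sec. 4.3].

**Lemma 1.** *There are flows and injections $S(\lambda),S'(\lambda),s(\lambda)$, continuous in $\lambda\in[0,1]^{\mathcal E}$, that satisfy (1) and $S_e(\lambda)-S'_e(\lambda)=z_e\lambda_e\ell_e$. Each of $P_e$, $Q_e$, $P_e+P'_e$, $Q_e+Q'_e$, $p_i$, $q_i$ takes a value between $0$ and its original value. Moreover, $p_i(\lambda)=p_i$ whenever $p_i\le0$.*

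*Proof.* Consider active power. Insert in each branch $e$ a midpoint that consumes $r_e\ell_e$, so that the two halves carry $P_e$ and $P'_e$. Orient each half along its flow. The flow is a sum of directed path flows, each running from a bus with $p_i>0$ to a bus with $p_i<0$ or to a midpoint.

Multiply the paths that end at the midpoint of $e$ by $\lambda_e$, and keep the paths that end at buses. The midpoint now consumes $\lambda_er_e\ell_e$. Half-branch flows and positive injections shrink toward $0$, and the other injections do not change.

If $P_eP'_e\ge0$, then $P_e+P'_e$ also shrinks toward $0$. Otherwise $P_e>0>P'_e$, because $P_e-P'_e\ge0$. Both halves then point to the midpoint and all their paths end there, so $P_e+P'_e$ is multiplied by $\lambda_e$.

Treat reactive power in the same way, with the same $\lambda$. ∎

By (2), $v_i-1$ is the sum over $e\in\Gamma_i$ of the terms $r_e(P_e+P'_e)$ and $x_e(Q_e+Q'_e)$. Let $R_i$ be the sum of the positive terms and $-D_i$ the sum of the negative terms, so that $v_i=1+R_i-D_i$.

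**Lemma 2.** *Suppose $\max\{R_i,D_i\}\le\sigma\gamma$ for all $i$, with $\gamma>0$, and let $t=\min\{1/\gamma,\,1-\sigma\}$. Then OPF has a feasible point with $\hat p\le tp$ and $\hat\ell\le t\ell$.*

*Proof.* For each $\lambda$, put $(\hat S,\hat S',\hat s)=t\,(S(\lambda),S'(\lambda),s(\lambda))$ and $\hat\ell_e=t\lambda_e\ell_e$. Define $\hat v$ by (2) and $\hat v_0=1$. Lemma 1 gives $\hat p\le tp$ and

$$1-\sigma\le1-tD_i\le\hat v_i\le1+tR_i\le1+\sigma.$$

With A4, this shows that (1), (2) and (4) hold for every $\lambda$. Since $t(1+R_i)\le(1-\sigma)+\sigma=1$, we also have

$$\hat v_i\ge t(1+R_i)-tD_i=tv_i.$$

For $e=(i,j)$, define

$$\Phi_e(\lambda)=\frac{t\,|S_e(\lambda)|^2}{\hat v_i(\lambda)\,\ell_e}$$

if $\ell_e>0$, and $\Phi_e=0$ otherwise. Because $|S_e(\lambda)|^2\le|S_e|^2\le v_i\ell_e$, the continuous map $\Phi$ sends $[0,1]^{\mathcal E}$ into itself. By Brouwer's theorem it has a fixed point. There $\hat v_i\hat\ell_e=t^2|S_e(\lambda)|^2=|\hat S_e|^2$, with both sides zero if $\ell_e=0$. This is (3). ∎

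**Theorem 1.** *Assume A1–A4. If the electrical length is at most $\Delta$, then*

$$W^{\rm Cr}\le\max\Big\{\rho(\Delta),\frac1{1-\sigma}\Big\}\,W.$$

*If the depth is at most $h$, the same bound holds for arbitrary ratings with $\rho(\Delta)$ replaced by $\frac12+h(1+\sigma)/\sigma$.*

*Proof.* Apply Lemma 2 to an optimal point of OPF-Cr. By A1,

$$f(\hat p,\hat\ell)\le f(tp,t\ell)\le tf(p,\ell),$$

so $W\ge tW^{\rm Cr}$. It remains to bound $R_i$ and $D_i$.

For a branch $(i,j)$, put $u=|z|\sqrt\ell$ and $\mu=r|P+P'|+x|Q+Q'|$. The Cauchy–Schwarz inequality, the cone constraint and (5) give

$$|v_i-v_j|\le\mu\le|z|\,|S+S'|\le u\,(V_i+V_j).$$

Hence $|V_i-V_j|\le u$, and

$$\mu\le2Uu-u(2U-V_i-V_j)\le2Uu-\big|(U-V_i)^2-(U-V_j)^2\big|.$$

Summing along $\Gamma_i$ yields

$$R_i+D_i\le2U\Delta-|V_i-1|(2U-V_i-1).$$

Add $|R_i-D_i|=|V_i-1|(V_i+1)$ and divide by two:

$$\max\{R_i,D_i\}\le U\Delta+|v_i-1|\Big(1-\frac U{V_i+1}\Big)\le U\Delta+\frac\sigma{U+1}=\sigma\rho(\Delta).$$

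For the depth bound, the parallelogram law gives $|S+S'|^2\le4U^2\ell-|z|^2\ell^2$. Thus $\mu^2\le u^2(4U^2-u^2)\le4U^4$, and $\max\{R_i,D_i\}\le hU^2+\sigma/2$. ∎

### B. Ladder Networks Approaching the Bound

Our examples consist of many local transfers in series. Each transfer raises the voltage unless reactive power is absorbed at its sending end.

An *attachment* is a subtree hung from a bus $b$. A *state* of it satisfies its own equations and limits, with $v_b$ in the voltage band. The state is *exact* if (3) holds, and *relaxed* if only the cone constraints are imposed. We use two properties.

- The attachment has *leakage* $\kappa\ge0$ if every exact state delivers reactive power at least $-\kappa$ to $b$.
- A state *absorbs at level $Y$* if $v_b=Y^2$ and it draws from $b$ a power $\zeta$ with $\operatorname{Re}\zeta\ge0$ and $\operatorname{Im}\zeta\ge1$.

Choose integers $m,m'\ge1$ and numbers $x_0\in(0,1]$, $\varphi\in(0,\pi/4]$, $\delta\in(0,1)$. The *ladder* is the path $0=b_0,a_1,b_1,\dots,a_M,b_M$, where $M=m+m'$, with the following data.

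- The *rung* $(b_k,a_k)$ has impedance $z_k$. For $k\le m$, we set $z_k=1+\mathbf ix_0$ and $|z_k|\sqrt{\overline\ell}=(U-1)/m$. For $k>m$, we set $z_k=1+\mathbf i$ and $|z_k|\sqrt{\overline\ell}=U\varphi$.
- The *tie* $(a_k,b_{k-1})$ has impedance $\delta z_k$ and $\overline\ell=\delta^2$.
- Each $b_k$ with $k>m$ carries a copy of a given attachment.
- The boxes are $[-K,K]^2$ at $a_k$ and $[-\delta,K]^2$ at $b_k$.
- The cost is $f=2\sum_kp_{a_k}$.

Excluding the attachments, the depth is $2M$ and the electrical length is at most $U-1+m'U\varphi+2M\delta^2$.

**Lemma 3.** *(a) If the attachment has leakage $\kappa$, then $W\le\sigma+M(14\delta+2\kappa)$.*

*(b) If it has an exact state that absorbs at a level $Y\in[1,U]$, and $K\ge2+|\zeta|$, then*

$$W\ge\frac{Y^2-1-(Y-1)^2/m}{1+x_0^2}+m'Y^2(\sin\varphi+\cos\varphi-1).\tag{6}$$

*If the state is relaxed, (6) holds for $W^{\rm Cr}$.*

*Proof.* (a) A tie carries power of modulus at most $2\delta$ and changes $v$ by at most $4\delta$. The balance at $b_k$ therefore shows that rung $k$ has $Q\ge-3\delta-\kappa$. Since the rung has $r=1$ and $x\le1$, (2) gives

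$$v_{b_k}-v_{a_k}=2P'+2xQ+(1-x^2)\ell\ge2P'-6\delta-2\kappa.$$

The balance at $a_k$ gives $-p_{a_k}\le P'+2\delta$. Hence

$$-2p_{a_k}\le v_{b_k}-v_{b_{k-1}}+14\delta+2\kappa.$$

Sum over $k$ and use $v_{b_M}\le1+\sigma$.

(b) Let the ties carry no current. For any angle $\theta$, a rung with end voltages $V_b,V_a$ satisfies (2) and (3) with

$$S=\frac{V_b^2-V_aV_be^{\mathbf i\theta}}{\bar z},\qquad S'=\frac{V_aV_be^{-\mathbf i\theta}-V_a^2}{\bar z},\qquad |z|\sqrt\ell=|V_be^{\mathbf i\theta}-V_a|.$$

On each of the first $m$ rungs, take $\theta=0$ and raise $V$ by $(Y-1)/m$. Then $P,Q\ge0$, and the values $2P'$ add up to the first term of (6).

On the other rungs, take $V_a=V_b=Y$ and $\theta=\varphi$. Then $P\ge0$ and

$$2P'=-2Q=Y^2(\sin\varphi+\cos\varphi-1)<1.$$

Put the attachments in their absorbing state. The injection $S+\zeta$ required at $b_k$ then has nonnegative components. All ratings hold, and $|S|,|S'|\le2$ on every rung, so all boxes are respected. ∎

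**Theorem 2.** *Let $0<\sigma<1$, $\Delta>U-1$ and $\varepsilon>0$. There are instances with linear cost that satisfy A1–A4, have $W>0$, and have, respectively:*

1. *electrical length at most $\Delta$, conditions C1 and C2, and $W^{\rm Cr}/W\ge\rho(\Delta)-\varepsilon$;*
2. *electrical length at most $\Delta$, conditions C1–C3, and $W^{\rm Cr}/W\ge\rho(\Delta)-\frac12-\varepsilon$;*
3. *depth at most any given $h\ge5$, conditions C1–C3, and $W^{\rm Cr}/W\ge(h-4)/(5\sigma)$.*

*In particular, if $\rho(\Delta)\ge1/(1-\sigma)$, the supremum of $W^{\rm Cr}/W$ under A1–A4 and electrical length at most $\Delta$ equals $\rho(\Delta)$.*

*Proof.* Take as attachment a single leaf with $z=\delta^2(1+\mathbf i)$, $\overline\ell=\delta^{-2}$ and box $[-\delta,\delta]^2$. Its electrical length is $\sqrt2\,\delta$. In an exact state $\ell\le2\delta^2/(1-\sigma)$, so the leakage is $O(\delta)$. For small $\delta$, the relaxed state

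$$s=S=0,\qquad\ell=\delta^{-2},\qquad v=U^2-2\delta^2$$

absorbs at level $U$ with $\zeta=1+\mathbf i$. Set $K=4$. Lemma 3 then gives $W\le\sigma+O(M\delta)$, while $W^{\rm Cr}$ is at least (6) with $Y=U$. Theorem 1 gives $W>0$.

For item 1, fix $0<\Lambda<\Delta-U+1$ and set $m'=m$, $x_0=1/m$ and $\varphi=\Lambda/(Um)$. As $m\to\infty$, (6) tends to $\sigma+U\Lambda$. Choose $\Lambda$ close to its upper limit, then $m$ large, then $\delta$ small. The electrical length is at most $\Delta$, and the resulting lower bound on the ratio is as close to $\rho(\Delta)$ as desired. Zero is interior to all boxes and $r/x$ is nonincreasing, so C1 and C2 hold.

For item 2, use $x_0=1$ instead. Now $r=x$ on every branch, so C3 also holds, and the limit of (6) decreases by $\sigma/2$.

For item 3, use $x_0=1$, $m=1$, $m'=\lfloor(h-3)/2\rfloor$ and $\varphi=\pi/4$. Then (6) is at least $0.41m'\ge0.205(h-4)$, and a small $\delta$ finishes the proof. ∎

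### C. Hardness of Improving the Bound

We now replace the fictitious absorber by a physical one, which can absorb appreciably only if a Subset Sum instance is solvable. It combines the disconnected feasible set of a single line [13] with an idea of [7]: parallel lines reach an extreme power factor only if each is idle or fully loaded. Here neither injections nor voltages may be fixed, so the limits must enforce this behavior.

Fix a rational $\sigma\le0.1$. Constants in $O(\cdot)$ depend only on $\sigma$. Put $L=\sqrt{1-\sigma}$ and

$$F(X,w)=(X-w)^2+w^2,\qquad w_\pm=\tfrac12\big(U\pm\sqrt{1-3\sigma}\big).$$

Then $w_-+w_+=U$, $w_-w_+=\sigma$, and

$$F(U,w)-L^2=2(w-w_-)(w-w_+),\qquad\sigma<w_-<0.11,\qquad0.94<w_+<L.\tag{7}$$

Let $c_1,\dots,c_N\le B$ be positive integers, and put $\alpha_k=c_k/B$. The instance is *solvable* if some of the $\alpha_k$ sum to $1$. Deciding this is NP-complete.

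For a small rational $\delta>0$, the *lock* is the following attachment. It has leaves $1,\dots,N$, a hub $H$ and a gate $G$.

| Branch | Impedance | $\overline\ell$ | Box at the child bus |
|---|---|---|---|
| $(k,H)$ | $\sigma(1+\mathbf i)/\alpha_k$ | $\alpha_k^2$ | $[-\alpha_k\delta,\alpha_k\delta]\times[-\alpha_k\delta,2\alpha_k]$ |
| $(H,G)$ | $\tau(1+\mathbf i)$ | $1$ | $[-\delta,\delta]^2$ |
| $(G,b)$ | $r_G+\mathbf ix_G$ | $1$ | $[-\delta,\delta]^2$ |

Write $w_0=\sigma+\tau$, $\xi=x_G-U+w_0$ and $Y^2=(w_0+r_G)^2+\xi^2$. Choose positive rationals $\tau,x_G,r_G$, in this order, so that

$$w_+\le w_0\le w_++\delta,\qquad\sigma\le\xi\le\sigma+\delta,\qquad U^2-\delta\le Y^2\le U^2.$$

The last choice is possible because $w_0^2+\xi^2<U^2$. These numbers can be found in time polynomial in $\log(1/\delta)$. They satisfy $x_G\le1/4$ and $r_G\le0.11$, so the lock has electrical length below $1.7$.

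Finally, multiply all impedances of the lock by $\sigma$, and divide its boxes and the values $\sqrt{\overline\ell}$ by $\sigma$. This divides all powers by $\sigma$ and changes neither the voltages nor the electrical length.

**Lemma 4.** *There is a constant $c=c(\sigma)>0$ such that the following holds for $\delta\le c/(NB)$. If the instance is solvable, the lock has an exact state that absorbs at level $Y$, with $|\zeta|\le2/\sigma$. Otherwise the lock has leakage $O(N\delta)$.*

*Proof.* We work before the final rescaling.

*Solvable case.* Give each leaf of a solving subset the values $s_k=\mathbf i\alpha_kU$, $v_k=U^2$ and $\ell_{kH}=\alpha_k^2$. Let all other injections be zero, and let the other leaves carry no current. Equations (1)–(3) then hold with $\ell_{HG}=\ell_{Gb}=1$ and

$$\begin{aligned}S_{HG}&=-\sigma+\mathbf i(U-\sigma),&v_H&=F(U,\sigma),\\ S_{Gb}&=-w_0+\mathbf i(U-w_0),&v_G&=F(U,w_0),\\ S'_{Gb}&=-(w_0+r_G)-\mathbf i\xi,&v_b&=Y^2.\end{aligned}$$

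These voltages are at least $L^2$ by (7) and the choice of $Y$. They are at most $U^2$ because $F(U,w)\le U^2$ for $0\le w\le U$. The lock draws reactive power $\xi\ge\sigma$, which is at least $1$ after rescaling.

*Unsolvable case.* Take any exact state, and put $\eta=N\delta$.

**Step 1: the leaves act as one branch.** Let $y_k=\sqrt{\ell_{kH}}/\alpha_k\in[0,1]$. The number $s_k/\alpha_k$ has modulus $V_ky_k$, real part in $[-\delta,\delta]$, and imaginary part at least $-\delta$. Hence $s_k/\alpha_k=\mathbf iV_ky_k+O(\delta)$, and (2) gives

$$v_H=F(V_k,\sigma y_k)+O(\delta).$$

For $y\in[0,1]$, define

$$\nu(y)=\sqrt{v_H-\sigma^2y^2}\ge0.9,\qquad\omega(y)=-\sigma y+\mathbf i\nu(y).$$

It follows that

$$V_k=\sigma y_k+\nu(y_k)+O(\delta),\qquad S'_{kH}=\alpha_ky_k\,\omega(y_k)+O(\delta).$$

The curve $\omega$ is an arc of the circle of radius $V_H$ in the second quadrant, and its argument increases with $y$. Therefore

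$$\sum_k\alpha_ky_k\,\omega(y_k)=J\,\omega(y)\tag{8}$$

for some $J\ge0$ and $0\le y\le\max_ky_k$. Thus $S_{HG}=J\omega(y)+O(\eta)$ and $\sqrt{\ell_{HG}}=J+O(\eta)$. In particular, $J\le1+O(\eta)$.

Put $X=\sigma y+\nu(y)$ and $w=\sigma y+\tau J$. The function $\sigma y+\nu(y)$ is increasing, so $L\le X\le U+O(\delta)$. Applying (2) to $(H,G)$ gives

$$v_G=F(X,w)+O(\eta),\qquad Q'_{HG}=J(X-w)+O(\eta).\tag{9}$$

**Step 2: $w$ stays below $w_+$.** Let $A=\sum_k\alpha_ky_k$. Taking moduli, real parts and imaginary parts in (8) gives

$$J\le A,\qquad\sum_k\alpha_ky_k^2=Jy,\qquad A\,\nu(1)\le J\,\nu(y).$$

Also,

$$\nu(y)-\nu(1)\le\frac{\sigma^2(1-y)}{\nu(1)}\le(1-y)\,\nu(1).$$

Hence $A\le J(2-y)$, and

$$\sum_k\alpha_ky_k(1-y_k)=A-Jy\le2J(1-y).$$

Round each $y_k$ to the nearer of $0$ and $1$, which changes it by at most $2y_k(1-y_k)$. The resulting subset sum of the $\alpha_k$ is within $4J(1-y)$ of $A$, and hence within $5J(1-y)$ of $J$. Every subset sum differs from $1$ by at least $1/B$, so

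$$1/B\le5(1-y)+(1-J)+O(\eta).$$

Now $w_0-w=\sigma(1-y)+\tau(1-J)$, with $\tau\ge\sigma/5$ and $1-J\ge-O(\eta)$. For small $c$, we obtain

$$w_+-w\ge\frac\sigma{5B}-O(\eta)\ge\frac\sigma{6B}.\tag{10}$$

**Step 3: the voltage limit at $G$ forces a small flow.** Since $w<w_+<L\le X\le U+O(\delta)$, (9) gives

$$L^2\le v_G\le F(U,w)+O(\eta).$$

By (7), this says $(w-w_-)(w_+-w)\le O(\eta)$. With (10), we get $w\le w_-+O(B\eta)\le0.2$ for small $c$. Therefore $X-w\ge0.7$.

By (5) and the balance at $G$, we have $\sqrt{\ell_{Gb}}=J+O(\eta)$. Also $\ell_{Gb}\le\sqrt{\ell_{Gb}}$, because $\ell_{Gb}\le1$. Using (9) and $x_G\le1/4$,

$$Q'_{Gb}=Q'_{HG}+q_G-x_G\ell_{Gb}\ge0.7J-J/4-O(\eta)\ge-O(\eta).\qquad∎$$

Call an algorithm a *$\gamma$-bound* if it returns a number in $[W,\gamma W]$.

**Theorem 3.** *Fix a rational $\sigma\in(0,0.1]$, and consider instances with rational data and linear cost that satisfy A1–A4 and C1. Unless P = NP, there is no polynomial-time $\gamma$-bound in any of the following cases:*

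1. *the electrical length is at most a fixed $\Delta\ge2.1$, and $\gamma$ is a constant below $\rho(\Delta-2)$;*
2. *the depth is at most a fixed $h\ge7$, and $\gamma=(h-6)/(5\sigma)$;*
3. *the tree is arbitrary, and $\gamma=n^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$.*

*Proof.* Use the ladder with the lock as attachment and $K=2+2/\sigma$. Round the rung ratings slightly upward to rationals, which does not affect Lemma 3. Zero is interior to every box, so C1 holds.

Take $\delta=c'/(MNB)$ for a small rational constant $c'$. The construction has polynomial size whenever $M$ is polynomial in $N$. By Lemmas 3 and 4, $W\le\sigma+O(c')$ if the Subset Sum instance is unsolvable. If it is solvable, $W$ is at least (6) with $Y^2\ge U^2-\delta$. It suffices to make the quotient of these two bounds exceed $\gamma$.

In case 1, put $\Lambda=\Delta-U-1>0$, $m'=m$, $x_0=1/m$ and $\varphi=\Lambda/(Um)$. The electrical length is at most $(\Delta-2)+1.7$ plus an arbitrarily small amount. As $m\to\infty$ and $c'\to0$, the quotient tends to $1+U\Lambda/\sigma=\rho(\Delta-2)$. So suitable constants $m$ and $c'$ suffice.

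In cases 2 and 3, take $m=x_0=1$ and $\varphi=\pi/4$, so that (6) is at least $0.41m'$.

In case 2, let $m'=\lfloor(h-5)/2\rfloor\ge(h-6)/2$. The depth is $2m'+5\le h$, and the quotient exceeds $(h-6)/(5\sigma)$ for small $c'$.

In case 3, let $m'=(N+6)^{\lceil1/\varepsilon\rceil}$. Then $n\le m'(N+6)$, so $n^{1-\varepsilon}\le m'$, while the quotient exceeds $m'$. ∎

**Remark 2.** Theorem 1 bounds the optimal value and does not give an efficient algorithm for the dispatch in Lemma 2. Theorem 3 is a weak NP-hardness result about exact feasibility, so it is consistent with [9]. Its absorbing state has a large angle difference on one branch of each lock, whereas the rung angles in items 1 and 2 of Theorem 2 tend to zero. We do not settle the complexity of factors between $\rho(\Delta-2)$ and $\rho(\Delta)$, or the exact ratio when $\rho(\Delta)<1/(1-\sigma)$.

## IV. Numerical Illustration

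Table I evaluates the formulas for $\sigma=0.1$, that is, for voltage magnitudes between about $0.949$ and $1.049$ p.u. Here $\rho(\Delta)\approx0.488+10.488\Delta$, and this is the exact worst-case ratio for every $\Delta\ge0.06$. No solver output is involved.

**Table I. Worst-case factors for $\sigma=0.1$**

| $\Delta$ | 0.06 | 0.1 | 0.2 | 0.5 | 3 | 10 |
|---|---|---|---|---|---|---|
| Supremum of $W^{\rm Cr}/W$ | 1.12 | 1.54 | 2.59 | 5.73 | 31.95 | 105.37 |
| NP-hard below | – | – | – | – | 10.97 | 84.39 |

Large gaps already occur in small networks. The ladder of Theorem 2 with $m=m'=x_0=1$ and $\varphi=\pi/4$ has six buses and satisfies C1, C2 and C3. Lemma 3 gives

$$W^{\rm Cr}\ge U-1+U^2(\sqrt2-1)>0.504,\qquad W\le0.1+O(\delta).$$

For small $\delta$, its conic primal and dual agree, yet both exceed five times the surplus of every AC power flow within the limits.
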